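# STEERING VECTORS APPROXIMATE EVERY CONTINUOUS PATH LAW IN DEEP RANDOM RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path law matching fits steering maps so that the joint distribution of activations across layers approaches a reference. We determine which path laws can be reached by the simplest maps, constant vectors added between layers. Our model is a residual network with $L$ frozen Gaussian feedforward blocks scaled by $L^{-1/2}$. Fix a width $d\ge2$, a smooth nonaffine activation function, and an atomless input distribution. For large $L$, any law on continuous paths that starts from this distribution can be approximated with high probability. The vectors can be multiples of one prescribed direction, of norm $O(1/L)$, and they keep working after arbitrary changes of order $1/L$ to each layer. This scale is sharp: vectors of norm $o(1/L)$ leave the path law of the Gaussian network asymptotically unchanged. We then consider $N$ source and $N$ reference prompts with well conditioned inputs, in a Gaussian network with width $d\gtrsim N^2+\log L$ and comparable hidden width. For $2\le N\le L/\log^2L$, the least squared Wasserstein distance between their path laws, over all steering vectors that keep activations bounded, has order $\sqrt{N/L}$. On cached activations, this distance exceeds a positive constant for every choice of vectors.

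## 1 INTRODUCTION

A common way to control a frozen language model is to add fixed vectors to its activations (Rimsky et al., 2024). The same vectors are added for every prompt, so the intervention appears too simple to treat different prompts in different ways.

Anonymous (2027) proposed judging an intervention by its *path law*, the distribution of the entire activation trajectory. They showed that their Kolmogorov loss identifies this law and that, with shared inputs, a small enough loss improves agreement with reference outputs. That guarantee presupposes a steering family that can make the loss small. Their experiments transform cached activations, and there a fitted translation is close to the difference of means. They suggest that further gains may call for richer maps.

This leaves open which path laws steering can attain. Existing expressivity results do not settle the question. Bias learning in random networks is universal when the width grows and biases can switch neurons off (Williams et al., 2024). Control theoretic results hold at fixed width, but they choose the weights or the amplitudes of nonlinear vector fields (Cuchiero et al., 2020; Ruiz-Balet & Zuazua, 2023). Matching a path law also forbids the large detours that an endpoint construction may take, since every intermediate activation is compared with the reference.

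We answer the question for deep random residual networks. A small translation changes the input of later nonlinear blocks. When its sign is correlated with their weights, it produces a drift that depends on the prompt. We show that this drift can approximate any vector field and can dominate the network's own dynamics.

The paper makes three contributions.

1. **Attainable path laws.** At fixed width $d\ge2$, with smooth activation functions and atomless inputs, vectors of norm $O(1/L)$ along any one direction approximate every law on continuous paths with the given initial distribution. The guarantee survives weight dependent changes of order $1/L$ per layer. In the unmodified network, vectors of norm $o(1/L)$ have no limiting effect (Theorem 4.1).
2. **The optimal rate in depth.** For $N$ well conditioned prompts on each side of a sufficiently wide Gaussian network, the best squared path error with bounded activations has order $\sqrt{N/L}$ when $2\le N\le L/\log^2L$. The lower bound allows the vectors to depend on all weights (Theorem 4.5).
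3. **Separation of cached and actual trajectories.** The cached objective detects neither effect. It is almost constant on a set of vectors whose actual path laws are essentially arbitrary (Corollary 4.3), and the cached error in the finite prompt problem does not tend to zero with depth.

## 2 A RESIDUAL MODEL FOR ADDITIVE STEERING

### 2.1 Networks, steering vectors, and path laws

Layer $\ell\in\{1,\dots,L\}$ acts on $\mathbb R^d$ by

$$f_\ell(x)=x+L^{-1/2}F_\ell(x)+L^{-1}G_\ell(x),\qquad F_\ell(x)=\sum_{k=1}^m v_{\ell k}\,\sigma(\langle w_{\ell k},x\rangle+c_{\ell k}). \tag{1}$$

The weights $w_{\ell k}\sim\mathcal N(0,I_d)$, $c_{\ell k}\sim\mathcal N(0,1)$, and $v_{\ell k}\sim\mathcal N(0,I_d/(md))$ are independent. The factor $L^{-1/2}$ is the usual scaling for a nondegenerate deep limit (Peluchetti & Favaro, 2020). Throughout, $\sigma$ is Lipschitz and not affine. We call it *smooth* if it is also $C^2$ with bounded second derivative, as GELU, SiLU, and tanh are.

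The *Gaussian network* has $G_\ell=0$. A *$\Lambda$-modification* allows any Borel maps with

$$\|G_\ell(x)\|\le\Lambda_\ell(1+\|x\|),\qquad \frac1L\sum_{\ell=1}^L\Lambda_\ell^2\le\Lambda^2 .$$

These maps may depend on all the random weights.

Given vectors $b=(b_1,\dots,b_L)$ and an input $X^{(0)}\sim\mu$, the actual steered trajectory is

$$\widetilde X^{(0)}=X^{(0)},\qquad \widetilde X^{(\ell)}=f_\ell(\widetilde X^{(\ell-1)})+b_\ell .$$

**Definition 2.1** (Steered path law). Place $\widetilde X^{(\ell)}$ at time $\ell/L$ and interpolate linearly. With the weights held fixed, $\mathcal D_b$ is the law of this path in $C([0,1];\mathbb R^d)$. We write $d_{\rm BL}(\mathcal D,\mathcal D')=\sup_\varphi|\int\varphi\,d(\mathcal D-\mathcal D')|$, where $|\varphi|\le1$ and $\varphi$ is 1-Lipschitz for the supremum norm.

The distance $d_{\rm BL}$ metrizes weak convergence. We also use the Kolmogorov loss $\mathcal L_{\rm Kol}$ of Anonymous (2027), with Gaussian kernels, unit scales, and uniform weights. It is the squared maximum mean discrepancy (MMD) from the reference law under the kernel

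$$K(z,z')=\frac{2}{(L+1)(L+2)}\sum_I\exp\Big(-\frac1{2|I|}\sum_{\ell\in I}\|z_\ell-z'_\ell\|^2\Big),$$

where $I$ runs over the intervals of $\{0,\dots,L\}$. A layer lies in at most $r$ intervals of length $r$. Since $1-e^{-t}\le t$, the feature map $\Phi$ of $K$ satisfies

$$\|\Phi(z)\|=1,\qquad \|\Phi(z)-\Phi(z')\|^2\le\frac2{L+1}\sum_{\ell=0}^L\|z_\ell-z'_\ell\|^2 . \tag{2}$$

### 2.2 What cached activations omit

Let $X^{(\ell)}$ be the unsteered activations. Cached fitting evaluates $X^{(\ell)}+b_\ell$, so the difference between two prompts is unaffected by $b$.

To describe the actual trajectory, introduce the *offsets* $u_\ell=b_1+\dots+b_{\ell-1}$ and put $Y^{(\ell)}=\widetilde X^{(\ell)}-u_{\ell+1}$. Then

$$Y^{(\ell)}=Y^{(\ell-1)}+L^{-1/2}F_\ell(Y^{(\ell-1)}+u_\ell)+L^{-1}G_\ell(Y^{(\ell-1)}+u_\ell). \tag{3}$$

Any offsets with $u_1=0$ arise from the vectors $b_\ell=u_{\ell+1}-u_\ell$. The dependence of the blocks on $u_\ell$ in Equation 3 is the source of all our constructions.

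## 3 FROM SMALL TRANSLATIONS TO NONLINEAR DRIFT

In this section $\sigma$ is smooth and $e$ is a fixed unit vector.

### 3.1 A signed pulse

Take a segment of $n\ge10$ consecutive layers. If $\ell$ is its $r$th layer, set $\theta_\ell=\min(r-1,n-r)/n$. A *pulse* with height $h\in(0,1]$ and sign $\beta\in\{\pm1\}$ uses the offsets $u_\ell=\beta h\theta_\ell e$. They vanish at both ends, and the steering vectors have norm at most $h/n$. The leading term of the displacement across the segment is

$$S^\beta(x)=L^{-1/2}\sum_\ell F_\ell(x+\beta h\theta_\ell e).$$

For either fixed sign, its mean is zero. We instead choose the sign from the weights. Let $\chi:\mathbb R^{d+1}\to\mathbb R^d$ be continuous and compactly supported, with $\|\chi\|\le1$. Write $\chi_\ell=\chi(w_{\ell1},c_{\ell1})$, take independent standard normal variables $\zeta_\ell$, and set

$$\beta=\operatorname{sign}\sum_\ell\theta_\ell\Big(\sqrt{md}\,\langle v_{\ell1},\chi_\ell\rangle+\sqrt{1-\|\chi_\ell\|^2}\,\zeta_\ell\Big). \tag{4}$$

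**Proposition 3.1** (Drift of a pulse). *Let $\Psi_\chi(x)=\mathbb E[\chi(w,c)\langle w,e\rangle\sigma'(\langle w,x\rangle+c)]$, with $(w,c)$ standard Gaussian. For the sign in Equation 4, uniformly in $x$,*

$$\mathbb E\,S^\beta(x)=\lambda\big(\Psi_\chi(x)+O(h)\big),\qquad \lambda=\sqrt{\frac2{\pi md}}\,\frac{h\|\theta\|_2}{\sqrt L}.$$

### 3.2 The attainable drifts

**Proposition 3.2** (Density). *As $\chi$ ranges over all continuous compactly supported maps, the fields $\Psi_\chi$ are uniformly dense in the continuous vector fields on any closed ball.*

*Remark 3.3.* Since $\|\theta\|_2^2\asymp n$, a pulse occupying a fraction $\Delta$ of the depth gives drift of order $h\sqrt\Delta$. The drift per unit depth is therefore $h/\sqrt\Delta$, which can be large even when $h$ is small. The steering vectors have norm at most $h/(\Delta L)$.

## 4 THEORETICAL ANALYSIS

Let $\mathcal B(e,B,\eta)$ consist of the steering sequences $b_\ell=\alpha_\ell e$ such that $|\alpha_\ell|\le B/L$ and $|\alpha_1+\dots+\alpha_\ell|\le\eta$ for every $\ell$.

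**Theorem 4.1** (Attainable path laws and the critical scale). *Fix $d\ge2$, $m\ge1$, a smooth $\sigma$, and an atomless input law $\mu$.*

*(a) Let $\mathcal K$ be a weakly compact set of laws on $C([0,1];\mathbb R^d)$ with initial marginal $\mu$. For every unit vector $e$, $\Lambda\ge0$, and $\eta\in(0,1)$, there are $B,L_0<\infty$ with the following property. For each $L\ge L_0$, with probability at least $1-\eta$ over the weights, every $\mathcal D\in\mathcal K$ admits $b\in\mathcal B(e,B,\eta)$ such that*

$$d_{\rm BL}(\mathcal D_b,\mathcal D)\le\eta$$

*simultaneously for all $\Lambda$-modifications.*

*(b) In the Gaussian network, if $B_L\to0$, then*

$$\sup_{b:\ \max_\ell\|b_\ell\|\le B_L/L}d_{\rm BL}(\mathcal D_b,\mathcal D_0)\longrightarrow0\quad\text{in probability.}$$

*Remark 4.2.* The target need not be Markov or deterministic given its input. The direction is arbitrary, and the construction specifies $b$ by a string of signs whose length does not depend on $L$.

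If training moves each layer's weights by $O(L^{-1/2})$, then Equation 1 holds with $\Lambda_\ell$ at most a constant times one plus the norm of that layer's initial weights. By the law of large numbers, the trained network is then a $\Lambda$-modification for a fixed $\Lambda$, with probability tending to one. This is the update scale used in depthwise parameterizations for feature learning (Yang et al., 2024; Bordelon et al., 2024).

Uniformity over $\mathcal K$ permits targets that depend on the weights. The main example is the same network run on other prompts.

**Corollary 4.3** (Actual and cached losses). *Under the assumptions of Theorem 4.1, use the Gaussian network. Let the reference law be its unsteered path law from any input distribution $\nu$. For every unit vector $e$ and $\eta\in(0,1)$ there is $B$ such that, for all large $L$,*

$$\mathbb P\big(\mathcal L_{\rm Kol}(b)\le\eta\text{ for some }b\in\mathcal B(e,B,\eta)\big)\ge1-\eta .$$

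*The loss on cached activations satisfies $|\mathcal L_{\rm cache}(b)^{1/2}-\mathcal L_{\rm Kol}(0)^{1/2}|\le\sqrt2B/L$ for every $b\in\mathcal B(e,B,\eta)$.*

*Remark 4.4.* Take $\nu=\mu$. The cached loss is then $O(L^{-2})$ throughout $\mathcal B(e,B,\eta)$, while Theorem 4.1 places the actual law near any prescribed target. Thus a small cached loss does not control the actual law, even when the vectors and all their partial sums are small.

We next quantify the required depth. Let the rows of deterministic matrices $A,A'\in\mathbb R^{N\times d}$ be the source and reference inputs. Call them *$\kappa$-conditioned* if all $2N$ rows have norm at most $\kappa$ and the stacked matrix has $2N$ singular values of at least $1/\kappa$. Let $R_i^{(\ell)}$ be the unsteered reference activations. Define

$$\mathcal W(b)=\min_{\pi}\frac1{N(L+1)}\sum_{i=1}^N\sum_{\ell=0}^L\big\|\widetilde X_i^{(\ell)}-R_{\pi(i)}^{(\ell)}\big\|^2 ,$$

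where $\pi$ ranges over permutations. This is the squared 2-Wasserstein distance between the two empirical path laws, with squared distances averaged over depth. Equation 2 gives $\mathcal L_{\rm Kol}\le2\mathcal W$. Define $\mathcal W_{\rm cache}$ in the same way from the cached trajectories.

**Theorem 4.5** (Optimal path error). *Fix $\sigma$, not necessarily smooth, $\kappa\ge1$, and $\eta\in(0,1)$. For every sufficiently large $\rho$ there are $c,C>0$, depending only on $\sigma,\kappa,\eta,\rho$, such that the following holds. Consider the Gaussian network with $\kappa$-conditioned inputs and*

$$N\ge2,\qquad L\ge C,\qquad d\ge C(N^2+\log L),\qquad d\le m\le8d .$$

*Call $b$ admissible if $\|\widetilde X_i^{(\ell)}\|\le\rho$ for all $i,\ell$. With probability at least $1-\eta$:*

*(a) If $L\ge CN$, some admissible $b$ satisfies*

$$\mathcal W(b)\le C\sqrt{N/L},\qquad \frac1N\sum_i\|\widetilde X_i^{(L)}-R_i^{(L)}\|^2\le C\sqrt{N/L}.$$

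*(b) Every admissible $b$ satisfies $\mathcal W(b)\ge c\min\{\sqrt{N/L},\,1/\log L\}$.*

*(c) Every $b$ satisfies $\mathcal W_{\rm cache}(b)\ge1/(4\kappa^2)$.*

*Remark 4.6.* Parts (a) and (b) match when $N\le L/\log^2L$ and $L$ is large. Their constants do not depend on the width, so additional width cannot replace depth. The vectors in (a) are chosen in one sweep, each using the current activations and the weights of the next block. In this range, knowing all weights in advance gains at most a constant factor. The lower bound comes from a speed limit: rearranging $N$ prompts in this way takes order $\sqrt{NL}$ layers.

## 5 CONCLUSION

In the residual model studied here, translations approximate every continuous path law from an atomless input distribution, and $1/L$ is the critical size of a steering vector. For well conditioned prompts in wide networks, the optimal squared path error has order $\sqrt{N/L}$ in the range of Theorem 4.5. Both effects arise in downstream blocks, which cached fitting does not recompute.

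The model omits attention and normalization. Theorem 4.1 gives no practical bound on $B$ or $L_0$, and Theorem 4.5 concerns unmodified weights and the fitted prompts. Whether pretrained transformers exhibit these effects at their present depths remains open.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript.

## ETHICS STATEMENT

In this model, small interventions can greatly alter behavior. This could be misused, and it is also a reason not to audit steering vectors by their norms alone.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A states the external results used, and Appendices B and C contain the proofs.

## A STANDARD TOOLS

We write $\|\cdot\|_{L^p}$ for moment norms, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The closed ball of radius $R$ about the origin is $\mathbb B_R$.

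**(T1) Burkholder's inequality.** For martingale differences in a Euclidean space and $p\ge2$,
$$\Big\|\max_t\big\|\textstyle\sum_{\ell\le t}\xi_\ell\big\|\Big\|_{L^p}^2\le C_p\sum_\ell\|\xi_\ell\|_{L^p}^2 .$$

**(T2) Morrey's inequality.** For a $C^1$ map $g$ and $p>d$, $\sup_{\mathbb B_R}\|g\|^p\le C\int_{\mathbb B_R}(\|g\|^p+\|Dg\|^p)$.

**(T3) Vitali covering** (Mattila, 1995, Theorem 2.8). Let $\mu$ be a probability measure on $\mathbb R^d$. A family of closed balls containing arbitrarily small balls centered at each point has a countable disjoint subfamily covering $\mu$-almost every point.

**(T4) Gaussian processes** (Vershynin, 2018). If two centered separable Gaussian processes satisfy $\mathbb E(Z_a-Z_{a'})^2\le\mathbb E(Z'_a-Z'_{a'})^2$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$. If all variances of $Z$ are at most $s^2$, then $\mathbb P(\sup Z>\mathbb E\sup Z+t)\le e^{-t^2/(2s^2)}$.

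**(T5) Gaussian matrices.** A standard Gaussian $n\times d$ matrix $W$ has $\mathbb E\|W\|_{\rm op}\le\sqrt n+\sqrt d$, with upper tail given by (T4). For $d\ge8$, $n=\lfloor d/2\rfloor$, and $t\ge1$, its pseudoinverse satisfies $\mathbb P(\|W^+\|_{\rm op}>6t/\sqrt d)\le t^{-d/2}$ (Halko et al., 2011, Proposition 10.4).

## B PROOFS FOR ATTAINABLE PATH LAWS

Here $d,m,\sigma$ are fixed, $\sigma$ is smooth, and no constant depends on $L$.

### B.1 Proof of Proposition 3.1

Condition on all $w$ and $c$. The sum in Equation 4, divided by $\|\theta\|_2$, is standard normal and jointly Gaussian with the output weights. Gaussian regression gives

$$\mathbb E[\beta v_{\ell1}\mid w,c]=\sqrt{\frac2{\pi md}}\,\frac{\theta_\ell\chi_\ell}{\|\theta\|_2},\qquad \mathbb E[\beta v_{\ell k}\mid w,c]=0\quad(k>1).$$

Use the identity

$$\sigma(a+\beta z)=\tfrac12[\sigma(a+z)+\sigma(a-z)]+\tfrac\beta2[\sigma(a+z)-\sigma(a-z)]$$

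with $a=\langle w_{\ell k},x\rangle+c_{\ell k}$ and $z=h\theta_\ell\langle w_{\ell k},e\rangle$. The first term contributes zero because $v_{\ell k}$ is centered. The second equals $\beta(z\sigma'(a)+O(z^2))$. Hence

$$\mathbb E F_\ell(x+\beta h\theta_\ell e)=\sqrt{\frac2{\pi md}}\,\frac{h\theta_\ell^2}{\|\theta\|_2}\big(\Psi_\chi(x)+O(h)\big).$$

Sum over the segment and divide by $\sqrt L$. □

### B.2 Proof of Proposition 3.2

We use the duality argument familiar from universal approximation (Hornik, 1991). The fields form a linear space. If it is not dense, there are finite signed measures $\nu_1,\dots,\nu_d$ on the ball, not all zero, with $\sum_a\int(\Psi_\chi)_a\,d\nu_a=0$ for every $\chi$. Varying $\chi$ gives

$$\int\sigma'(\langle w,x\rangle+c)\,d\nu_a(x)=0$$

whenever $\langle w,e\rangle\ne0$, and then for all $(w,c)$ by continuity.

The Fourier transform in $c$ yields $\widehat\nu_a(tw)\,\widehat{\sigma'}(t)=0$ as a distribution, where $\widehat\nu_a(\xi)=\int\exp(i\langle\xi,x\rangle)\,d\nu_a(x)$ is smooth. Since $\sigma'$ is bounded and nonconstant, it is not a polynomial. The support of $\widehat{\sigma'}$ therefore contains some $t_0\ne0$. It follows that $\widehat\nu_a(t_0w)=0$ for all $w$, so every $\nu_a$ vanishes. This is a contradiction. □

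### B.3 Proof of Theorem 4.1

We first replace the target by finitely many disjoint tubes.

**Lemma B.1.** *Let $\mathcal D$ have atomless initial marginal $\mu$, let $d\ge2$, and let $\eta>0$. There are finitely many Lipschitz curves $\gamma_i$ and Lipschitz radii $r_i:[0,1]\to[r_*,\eta]$, with $r_*>0$, such that the tubes*

$$T_i=\{(t,x):\|x-\gamma_i(t)\|\le r_i(t)\}$$

*are disjoint. Their initial slices $U_i$ satisfy $\mu(\bigcup_iU_i)\ge1-\eta$ and $d_{\rm BL}(\sum_i\mu(U_i)\delta_{\gamma_i},\mathcal D)\le\eta$.*

*Proof.* For $\delta>0$, atomlessness and (T3) give finitely many disjoint closed balls $U_i$, with radii at most $\delta$, masses in $(0,\delta]$, and total mass at least $1-\delta$. Draw independent paths $\gamma_i'$ from $\mathcal D$ conditioned to start in $U_i$. If $|\varphi|\le1$, then $\sum_i\mu(U_i)\varphi(\gamma_i')$ has mean within $\delta$ of $\int\varphi\,d\mathcal D$ and variance at most $\delta$. Applying this to a countable convergence determining class shows that these random measures converge weakly to $\mathcal D$ in probability as $\delta\to0$. Fix $\delta<\eta/4$ and a realization at distance at most $\eta/2$.

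Choose a fine time grid with first positive point $t_1$. Let $\gamma_i$ stay at the center of $U_i$ until $t_1$. At later grid points, give it the value of $\gamma_i'$ plus a small independent perturbation with a density, and interpolate linearly. We can ensure $\|\gamma_i-\gamma_i'\|_\infty\le\eta/2$.

After $t_1$, the difference of two curves can vanish only if two of its consecutive vertices are linearly dependent. Since $d\ge2$, this has probability zero. The curves therefore have positive minimum separation. Take $r_*$ below half this separation and below all the initial radii. Decrease $r_i$ linearly from the radius of $U_i$ to $r_*$ on $[0,t_1]$, and keep it constant afterward. □

Next we control the network when the offsets are deterministic.

**Lemma B.2.** *Fix deterministic offsets of norm at most one. Let $\phi_{s,t}$ be the composition of the maps $y\mapsto y+L^{-1/2}F_\ell(y+u_\ell)$ for $s<\ell\le t$. For a segment $s<\ell\le s+n$, put $\Delta=n/L$ and*

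$$S(x)=L^{-1/2}\sum_{\ell=s+1}^{s+n}F_\ell(x+u_\ell),\qquad M_\ell=\max_{\ell\le t\le s+n}\sup_{\mathbb B_R}\|D\phi_{\ell,t}\|_{\rm op}.$$

*For each fixed $R$ and $p<\infty$, the following bounds hold in $L^p$, with suprema over $x\in\mathbb B_R$:*

$$M_\ell=O(1),\qquad \max_{s\le t\le s+n}\sup_x\|\phi_{s,t}(x)-x\|+\sup_x\|DS(x)\|=O(\sqrt\Delta),$$

$$\sup_x\|\phi_{s,s+n}(x)-x-S(x)\|=O(\Delta).$$

*Suppose also that $y_\ell=\phi_{\ell-1,\ell}(y_{\ell-1})+\varepsilon_\ell$, where $\|\varepsilon_\ell\|\le1$ and $y_\ell\in\mathbb B_{R-1}$ for $s<\ell<t\le s+n$. Then*

$$\|y_t-\phi_{s,t}(y_s)\|\le\sum_{s<\ell\le t}M_\ell\|\varepsilon_\ell\| . \tag{5}$$

*Proof.* At a deterministic point, $F_\ell$ and its first two derivatives are centered. There are identically distributed variables $a_\ell$, depending only on block $\ell$ and having all moments, such that $\|F_\ell(z)\|\le a_\ell(1+\|z\|)$ and $\|DF_\ell\|,\|D^2F_\ell\|\le a_\ell$.

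Fix $x\in\mathbb B_R$. The sequences $x_t=\phi_{s,t}(x)$, $J_t=D\phi_{s,t}(x)$, and $H_t=D^2\phi_{s,t}(x)$ are martingales. Their increments are $L^{-1/2}$ times

$$F_t,\qquad DF_t\,J_{t-1},\qquad DF_t\,H_{t-1}+D^2F_t[J_{t-1},J_{t-1}],$$

respectively, evaluated at $x_{t-1}+u_t$. Applying (T1) and the discrete Gronwall inequality in this order bounds their running maxima in every $L^p$.

A second application of (T1) bounds the running maxima of $x_t-x$ and $J_t-I$ by $C\sqrt\Delta$ in $L^p$. The same bound holds for $S(x)$, $DS(x)$, and $D^2S(x)$. The remainder $\phi_{s,s+n}(x)-x-S(x)$ and its derivative are sums of martingale differences bounded by

$$L^{-1/2}a_t\big(\|x_{t-1}-x\|+\|J_{t-1}-I\|\big).$$

Their $L^p$ norms are thus at most $C\Delta$. Take $p>d$ and apply (T2) to $J_t$, $x_t-x$, $DS$, and the remainder, moving maxima over $t$ inside the integral. This proves the uniform bounds.

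Finally, Equation 5 follows from the mean value inequality and

$$y_t-\phi_{s,t}(y_s)=\sum_{s<\ell\le t}\big[\phi_{\ell,t}(y_\ell)-\phi_{\ell,t}(y_\ell-\varepsilon_\ell)\big].\qquad\square$$

*Proof of part (a).* We treat a single target with failure probability as small as desired. A finite net of $\mathcal K$ and a union bound then give the uniform statement. Constant multiples of $\eta$ can be absorbed by decreasing $\eta$.

**The schedule.** Take the tubes of Lemma B.1, and choose $R$ so that their slices lie in $\mathbb B_{R-2}$. Extend the field $\Psi(t,x)=\gamma_i(t)-x$ from the disjoint closed sets $T_i$ to a continuous field on $[0,1]\times\mathbb B_R$. By uniform continuity and Proposition 3.2, there are $a>0$ and finitely many maps $\chi$ with $\|\chi\|\le1$ such that, for each $t$, one of them satisfies

$$\sup_{x\in\mathbb B_R}\|a\Psi_\chi(x)-\Psi(t,x)\|\le r_*/4 . \tag{6}$$

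Let $q$ be a large integer and $L\ge20q^4$. Cut the layers into $q^4$ segments at the indices $\lfloor jL/q^4\rfloor$. Group them into *rounds* of $q$ consecutive segments. In each segment use a pulse of height $h=q^{-1/4}$. Choose its sign by Equation 4, using the map $\chi$ from Equation 6 at the start of the round. Set $u_{L+1}=0$. For large $q$, the resulting sequence lies in $\mathcal B(e,2q^4,\eta)$.

**A good event.** Put $Q=q^{1/20}$. We require the following for each segment $s<\ell\le s+n$ and for both of its possible signs, uniformly on $\mathbb B_R$:

$$\max_t\|\phi_{s,t}(x)-x\|+\|DS(x)\|\le Qq^{-2},$$

$$\|\phi_{s,s+n}(x)-x-S(x)\|\le Qq^{-4},\qquad \frac1L\sum_\ell M_\ell^2\le Q^2q^{-4}.$$

For either fixed sign the offsets are deterministic, so Lemma B.2 applies. Each requirement fails with probability at most $C_pQ^{-p}$.

Let $S_j$ be the field of segment $j$ with its selected sign. These fields are independent. Bounding by the sum over both signs shows that $S_j(x)$ and $DS_j(x)$ are $O(q^{-2})$ in $L^p$. By (T1) and (T2), a given round satisfies

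$$\sup_{x\in\mathbb B_R}\Big\|\sum_{j\text{ in the round}}\big(S_j(x)-\mathbb ES_j(x)\big)\Big\|\le Qq^{-3/2}$$

except with probability $C_pQ^{-p}$. There are $O(q^4)$ requirements in total. Taking $p>\max(d,100)$ shows that they all hold with probability $1-O(1/q)$.

This event does not involve the modification. The rest of the argument is deterministic.

**Motion during one round.** Fix any $\Lambda$-modification, and suppose that $Y$ starts a round at $y\in\mathbb B_{R-2}$. While $Y$ remains in $\mathbb B_{R-1}$, the last term $\varepsilon_\ell$ of Equation 3 has norm at most $C\Lambda_\ell/L\le C\Lambda/\sqrt L\le1$. By Cauchy–Schwarz, over the round,

$$\sum_\ell M_\ell\|\varepsilon_\ell\|\le C\Lambda\Big(\frac1L\sum_\ell M_\ell^2\Big)^{1/2}\le CQq^{-3/2}.$$

Apply Equation 5 in each segment and induct over the layers. This gives

$$\|Y^{(\ell)}-y\|\le q\cdot Qq^{-2}+CQq^{-3/2}\le CQ/q<1 \tag{7}$$

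throughout the round. In particular, $Y$ does remain in $\mathbb B_{R-1}$.

Replacing the argument of each $S_j$ by $y$ costs at most $q\cdot Qq^{-2}\cdot CQ/q$ in total. The segment remainders sum to at most $Qq^{-3}$. The endpoint $y'$ of the round therefore satisfies

$$y'=y+\sum_j\mathbb ES_j(y)+O(Qq^{-3/2})=y+\lambda_*\big(a\Psi_\chi(y)+o(1)\big). \tag{8}$$

Here Proposition 3.1 gives $\lambda_*\asymp q\cdot hq^{-2}=q^{-5/4}$. The term $o(1)$ tends to zero as $q\to\infty$, uniformly in $y$, $L$, the round, and the modification.

**The tubes are invariant.** Let the round run from time $t$ to time $t'$, so that $t'-t=O(q^{-3})=o(\lambda_*)$. Suppose that $(t,y)\in T_i$. For large $q$, Equations 6 and 8 and the Lipschitz continuity of $\gamma_i$ and $r_i$ give

$$\|y'-\gamma_i(t')\|\le(1-\lambda_*)r_i(t)+\lambda_*r_*/2\le r_i(t)-\lambda_*r_*/2\le r_i(t').$$

Thus every input in $U_i$ lies in $T_i$ at the start of every round. Equation 7 and the bound $\|u_\ell\|\le h$ place its whole steered path within $2\eta$ of $\gamma_i$. Lemma B.1 now gives $d_{\rm BL}(\mathcal D_b,\mathcal D)\le4\eta$.

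The probability above included the auxiliary variables $\zeta_\ell$. The probability over the weights that a successful schedule exists is at least as large. □

*Proof of part (b).* Fix $R$, and apply Lemma B.2 to the whole network with zero offsets. Then $\delta_L=(B_L/L)\sum_\ell M_\ell$ tends to zero in probability. Suppose that $\delta_L<1$, and consider an input whose unsteered trajectory stays in $\mathbb B_{R-2}$. Equation 5, with $\varepsilon_\ell=b_\ell$ and induction on $t$, gives $\max_t\|\widetilde X^{(t)}-X^{(t)}\|\le\delta_L$ for all allowed $b$.

By the moment bounds in Lemma B.2 and tightness of $\mu$, the expected mass of the other inputs tends to zero as $R\to\infty$, uniformly in $L$. Let $L\to\infty$ and then $R\to\infty$. □

### B.4 Proof of Corollary 4.3

Take $X\sim\mu$ and $X'\sim\nu$ independently of each other and of the weights. Let $Z$ be the unsteered path from $X'$. For $t_0\in(0,1)$, let $\mathcal D$ be the conditional law, given the weights, of

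$$Z(t)+(1-t/t_0)_+(X-X').$$

Its initial marginal is $\mu$. By Equation 2, its squared MMD from the reference is at most $\mathbb E\min\{4,\,2(t_0+1/L)\|X-X'\|^2\}$. This is arbitrarily small for small $t_0$ and large $L$.

For bounded $X'$, (T1) gives $\mathbb E\|Z(t)-Z(s)\|^4\le C|t-s|^2$. Kolmogorov's tightness criterion and truncation of the inputs show that the laws $\mathbb E\mathcal D$ are tight as $L$ varies. Given $\delta>0$, choose compact sets of paths $E_j$ with $\mathbb E\mathcal D(E_j^c)\le\delta4^{-j}$. With probability at least $1-\delta$, we have $\mathcal D(E_j^c)\le2^{-j}$ for every $j\ge1$. These conditions, together with the initial marginal, define a fixed weakly compact set.

Apply Theorem 4.1 to this set. Equation 2 implies ${\rm MMD}\le\sqrt2\,d_{\rm BL}$, which proves the first assertion. The second follows from Equation 2 and the triangle inequality, because each cached activation moves by at most $B/L$. □

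## C PROOF OF THEOREM 4.5

Constants in this appendix do not depend on $N,d,m,L$. Activations form the rows of matrices, and blocks act row by row. Write $F_\ell(x)=V_\ell\sigma(W_\ell x+c_\ell)$. Let $\Pi$ project onto the span of the $2N$ inputs. Let $P$ be the projection that subtracts the mean row. The constant in the hypotheses is taken large enough that the failure probabilities below sum to at most $\eta$.

### C.1 Unsteered trajectories and the cached error

**Lemma C.1.** *There is $\rho_1$, depending only on $\sigma,\kappa$, such that with probability at least $1-CN^2/d$ all unsteered source and reference activations have norm at most $\rho_1$, and*

$$\max_\ell\|(X^{(\ell)}-A)\Pi\|_F\le\frac1{8\kappa},\qquad \max_\ell\|(R^{(\ell)}-A')\Pi\|_F\le\frac1{8\kappa}.$$

*Proof.* Fix $x$ and put $g=1+\|x\|^2$. Given $W_\ell,c_\ell$, the vector $F_\ell(x)$ has law $\mathcal N(0,s^2I_d/d)$. Here $s^2$ is an average of $m$ independent variables with mean at most $Cg$ and variance at most $Cg^2$. Consequently,

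$$\mathbb E\|F_\ell(x)\|^2\le Cg,\qquad {\rm Var}\,\|F_\ell(x)\|^2+\mathbb E\langle x,F_\ell(x)\rangle^2\le Cg^2/d .$$

Along a trajectory, $\log g_\ell-\log g_{\ell-1}\le(g_\ell-g_{\ell-1})/g_{\ell-1}$. The right side has conditional mean at most $C/L$ and conditional variance at most $C/(Ld)$. By (T1), $\max_\ell\log g_\ell\le\log g_0+C+1$ except with probability $C/d$. A union bound covers all $2N$ inputs.

Stop when a norm first exceeds the resulting bound $\rho_1$. Each of the two projected differences is then a martingale with expected squared Frobenius norm at most $CN\operatorname{rank}(\Pi)/d$. Apply (T1) again. □

For any permutation $\pi$, the conditioning assumption shows that all $N$ singular values of $A-A'_\pi$ are at least $\sqrt2/\kappa$. Hence

$$P(A-A'_\pi)\text{ has }N-1\text{ singular values of at least }\sqrt2/\kappa . \tag{9}$$

The corresponding statement holds for any subset of the paired rows.

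*Proof of part (c).* Centering removes a cached translation. By Lemma C.1 and Equation 9, the Frobenius error at each layer, under any pairing, is at least

$$\|P(X^{(\ell)}-R_\pi^{(\ell)})\Pi\|_F\ge\frac{\sqrt{2(N-1)}}\kappa-\frac1{4\kappa}\ge\frac{\sqrt N}{2\kappa}.\qquad\square$$

### C.2 The upper bound

One shared offset can prescribe the mean displacement of every prompt separately.

**Lemma C.2.** *Let the rows $y_i$ of $Y\in\mathbb R^{N\times d}$ have norm at most $\rho_2$, and suppose that $YY^\top\succeq\lambda^2I$ with $\lambda>0$. Assume that $d$ exceeds an absolute constant. There are $c_0,C>0$ and $\varepsilon_0\in(0,1]$, depending only on $\sigma,\rho_2,\lambda$, with the following property.*

*If $0<\varepsilon\le\varepsilon_0$ and $\|T\|_F\le c_0\varepsilon$, there is an offset $u$, depending on one fresh block $F$ and on auxiliary randomness, such that $\mathbb EF(y_i+u)=T_i$ for every $i$. Write $\xi_i=F(y_i+u)-T_i$, and let $W_0$ consist of the first $n=\lfloor d/2\rfloor$ rows of $W$. For every fixed orthogonal projection $\Pi'$,*

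$$\|u\|\le\varepsilon\sqrt d\,\|W_0^+\|_{\rm op},\qquad \mathbb E\|\Pi'\xi_i\|^2\le C\,\frac{\operatorname{rank}\Pi'}d,\qquad \mathbb E\|\xi_i\|^4\le C . \tag{10}$$

*Proof.* Choose a measurable rule $a(w,c,v)\in[-1,1]$. For each $k\le n$, independently draw a sign $s_k$ with conditional mean $a(w_k,c_k,v_k)$. Set $u=\varepsilon W_0^+s$, so that $\langle w_k,u\rangle=\varepsilon s_k$ for $k\le n$. For $k>n$, the centered weight $v_k$ is independent of $(u,w_k,c_k)$. With $D_\varepsilon(t)=[\sigma(t+\varepsilon)-\sigma(t-\varepsilon)]/2$, it follows that

$$\mathbb EF(y_i+u)=n\,\mathbb E\big[a(w,c,v)\,v\,D_\varepsilon(\langle w,y_i\rangle+c)\big].$$

As the rule varies, these matrices form a convex set, which is compact by weak-* compactness of the set of rules. Its support function at a matrix $\Gamma$ with rows $\gamma_i$ is

$$n\,\mathbb E\Big|\Big\langle v,\sum_i\gamma_iD_\varepsilon(\langle w,y_i\rangle+c)\Big\rangle\Big|=n\sqrt{\frac2{\pi md}}\ \mathbb E\Big\|\sum_i\gamma_iD_\varepsilon(\langle w,y_i\rangle+c)\Big\|. \tag{11}$$

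The prefactor on the right is bounded below because $m\le8d$.

To bound the expectation, write $(\langle w,y_i\rangle+c)_i$ in distribution as $\lambda g+\zeta$. Here $g$ is standard Gaussian and $\zeta$ is an independent centered Gaussian vector. Each $\zeta_i$ has variance in $[1,\rho_2^2+1]$. Let $g'$ be an independent copy of $g$, and put

$$\delta_i=D_\varepsilon(\lambda g_i+\zeta_i)-D_\varepsilon(\lambda g_i'+\zeta_i).$$

Given $\zeta$, these variables are independent and symmetric. A sum of fixed vectors with independent uniform signs satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, so Hölder's inequality gives $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/3)^{1/2}$. Together with Jensen's inequality, this bounds the last expectation in Equation 11 below by

$$\frac12\mathbb E\Big\|\sum_i\gamma_i\delta_i\Big\|\ge\frac1{2\sqrt3}\mathbb E\Big(\sum_i\|\gamma_i\|^2\delta_i^2\Big)^{1/2}\ge\frac{\|\Gamma\|_F}{2\sqrt3}\min_i\mathbb E|\delta_i| .$$

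The density of $\zeta_i$ is at least $(\rho_2^2+1)^{-1/2}$ times the standard normal density. When $\zeta_i$ is replaced by a standard normal variable $z$, dominated convergence gives

$$\varepsilon^{-1}\mathbb E|\delta_i|\longrightarrow\mathbb E|\sigma'(\lambda g_i+z)-\sigma'(\lambda g_i'+z)|\qquad(\varepsilon\to0).$$

The limit is positive because $\sigma'$ is not constant almost everywhere. Thus Equation 11 is at least $c_0\varepsilon\|\Gamma\|_F$ for $\varepsilon\le\varepsilon_0$. By convex separation, the attainable set contains $T$.

We use the rule of least $L^2$ norm that attains $T$. It is the limit of minimizers of quadratically penalized problems, and so depends measurably on $(Y,T,\varepsilon)$.

The bound on $u$ is immediate, and (T5) gives $\mathbb E\|u\|^{16}\le C$. The first $n$ neurons make independent contributions to $\Pi'F(y_i+u)$, each with second moment at most $C\operatorname{rank}(\Pi')/(md)$. The remaining contributions are centered and mutually uncorrelated. They obey the same bound because their $w_k$ are independent of $u$. This proves the projection estimate. The fourth moment follows from Hölder's inequality, (T5), and

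$$\|F(y_i+u)\|\le C\|V\|_{\rm op}\big(\sqrt m+\|c\|+\|W\|_{\rm op}\|y_i+u\|\big).\qquad\square$$

*Proof of part (a).* Use the variables $Y^{(\ell)}$ of Equation 3, and put $E^{(\ell)}=Y^{(\ell)}-R^{(\ell)}$. Let $\vartheta=c_1/\sqrt{NL}$, with $c_1\le1$ chosen below. Set $u_1=u_{L+1}=0$. For $2\le\ell\le L$, apply Lemma C.2 conditionally on the past, with

$$T=-\vartheta\sqrt L\,E^{(\ell-1)},\qquad \varepsilon_\ell=\frac{\|T\|_F}{c_0}=\frac{c_1\|E^{(\ell-1)}\|_F}{c_0\sqrt N}.$$

If $T=0$, take $u_\ell=0$. As long as the lemma applies,

$$E^{(\ell)}=s_\ell(A-A')+Z^{(\ell)},\qquad Z^{(\ell)}=(1-\vartheta)Z^{(\ell-1)}+L^{-1/2}\xi^{(\ell)}, \tag{12}$$

where $s_\ell=(1-\vartheta)^{(\ell-1)_+}$, $Z^{(0)}=0$, and the $\xi^{(\ell)}$ are martingale differences.

Stop at the first layer where a reference bound of Lemma C.1 fails, a row of $Z$ has norm above one, or $\|Z\Pi\|_F>1/(8\kappa)$. Afterward, continue the recursion for $Z$ with $\xi=0$.

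**The lemma applies before stopping.** The rows of $Y$ have norm at most $\rho_2=\rho_1+2\kappa+1$. Moreover,

$$Y^{(\ell)}\Pi=s_\ell A+(1-s_\ell)A'+(R^{(\ell)}-A')\Pi+Z^{(\ell)}\Pi .$$

Its least singular value is at least $1/(\sqrt2\kappa)-1/(4\kappa)$, so we may take $\lambda=1/(4\kappa)$. Choose $c_1$ with $c_1(2\kappa+1)\le c_0\varepsilon_0$. Then $\varepsilon_\ell\le\varepsilon_0$. The rows of $\xi^{(\ell)}$ satisfy the moment bounds of Equation 10 conditionally, since the reference term $F_\ell(R_i^{(\ell-1)})$ satisfies them too.

**Stopping is unlikely.** For $0\le r\le1$, summation by parts gives

$$\max_\ell\Big\|\sum_{j\le\ell}r^{\ell-j}z_j\Big\|\le2\max_\ell\Big\|\sum_{j\le\ell}z_j\Big\| . \tag{13}$$

With (T1) and Equation 10, this yields $\mathbb E\max_\ell\|Z^{(\ell)}\Pi\|_F^2\le CN^2/d$.

For a single row, Equation 12 gives

$$\|Z_i^{(\ell)}\|^2\le(1-\vartheta)\|Z_i^{(\ell-1)}\|^2+C/L+z_\ell ,$$

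where $z_\ell$ is a martingale difference. Its conditional variance is at most $C/(Ld)+C/L^2$, by the rank one and fourth moment bounds in Equation 10. Iterating shows that

$$\mathbb E\|Z_i^{(\ell)}\|^2\le\frac C{\vartheta L}\le C'\sqrt{N/L}. \tag{14}$$

When $L/N$ is large enough, $C/(\vartheta L)\le1/2$. Equation 13 and (T1) then show that this row ever exceeds norm one with probability at most $C(1/d+1/L)$. Including Lemma C.1, the probability of stopping is at most $C(N^2/d+N/L)$.

**The error.** By (T5), except with probability $L2^{-d/2}$, every offset satisfies $\|u_{\ell+1}\|\le C\|E^{(\ell)}\|_F/\sqrt N$. If there is no stopping, the activations are therefore bounded by a constant, and

$$\frac1N\|\widetilde X^{(\ell)}-R^{(\ell)}\|_F^2\le Cs_\ell^2+\frac CN\|Z^{(\ell)}\|_F^2 .$$

Finally, $s_L^2\le(L+1)^{-1}\sum_\ell s_\ell^2\le C/(\vartheta L)$. Equation 14 and Markov's inequality give both asserted bounds. □

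### C.3 The lower bound

The vectors may now depend on future weights, so martingale estimates are unavailable. We instead bound all possible trajectories at once, by induction over time scales. We measure displacement in the nuclear norm, because a rearrangement of $n$ well conditioned prompts has nuclear norm of order $n$.

**Lemma C.3** (Speed limit). *Fix $\rho$. There are $c_2,C>0$ such that the following holds when $2\le n\le c_2L/\log^2L$ and $d\ge\max(n,C\log L)$. With probability at least $1-\eta/4$, simultaneously for all steering vectors and all collections of $n$ trajectories with activation norms at most $\rho$,*

$$\|P(\widetilde X^{(t)}-\widetilde X^{(0)})\|_*\le Cn\,\omega(t)\quad\text{for }t\le\sqrt{nL},\qquad \omega(t)=\sqrt{\frac tL}+\frac t{\sqrt{nL}} .$$

*Proof.* By (T5), we may condition on input weights and biases with $\|W_\ell\|_{\rm op}+\|c_\ell\|\le C\sqrt d$ at every layer. Write $\widetilde X^{(\ell)}=U_\ell+\mathbf 1a_\ell^\top$, where $U_\ell=P\widetilde X^{(\ell)}$. Centering removes the steering vector, so

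$$U_{\ell+1}-U_\ell=L^{-1/2}PF_{\ell+1}(U_\ell+\mathbf 1a_\ell^\top). \tag{15}$$

We show by induction on $j$ that, for a suitable constant $Q$,

$$\|U_{s+\tau}-U_s\|_*\le Qn\,\omega(\tau)\qquad\text{for }\tau=2^j\le\sqrt{nL},\quad0\le s\le L-\tau . \tag{16}$$

**A deterministic class.** Fix $s$ and $\tau=2^j$. Let $\mathcal C$ contain all sequences $(U_\ell,a_\ell)_{s\le\ell<s+\tau}$ that satisfy $\|U_\ell\|_F\le\rho\sqrt n$, $\|a_\ell\|\le\rho$, and the increment bounds of Equation 16 at the scales $2^i$ with $i<j$. These sequences need not solve Equation 15. For $\|\Gamma\|_{\rm op}\le1$, define a centered Gaussian process on $\mathcal C$ by

$$Z_\Gamma(U,a)=\sum_\ell\langle\Gamma,F_{\ell+1}(U_\ell+\mathbf 1a_\ell^\top)\rangle .$$

If $H\in\mathbb R^{n\times m}$ contains the hidden activations of a block, its summand is $\langle\Gamma^\top H,V\rangle$. This has variance $\|\Gamma^\top H\|_F^2/(md)\le\|H\|_F^2/(md)$. On $\mathcal C$ we have $\|H\|_F^2\le Cnd$, and $H$ is a $C\sqrt d$-Lipschitz function of the block's input matrix. Therefore ${\rm Var}\,Z_\Gamma\le C\tau n/d$, and

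$$\mathbb E\big(Z_\Gamma(U,a)-Z_\Gamma(U',a')\big)^2\le\frac Cd\sum_\ell\big(\|U_\ell-U'_\ell\|_F^2+n\|a_\ell-a'_\ell\|^2\big).$$

By (T4), for independent standard Gaussian matrices $\Xi_\ell$ and vectors $g_\ell$,

$$\mathbb E\sup_{\mathcal C}Z_\Gamma\le\frac C{\sqrt d}\,\mathbb E\sup_{\mathcal C}\sum_\ell\big(\langle\Xi_\ell,U_\ell\rangle+\sqrt n\langle g_\ell,a_\ell\rangle\big).$$

The terms involving $a_\ell$ contribute at most $C\tau\sqrt n$.

**Decomposition over scales.** For $0\le r<\tau$, put $r_i=2^i\lfloor r/2^i\rfloor$. Then

$$U_{s+r}=U_s+\sum_{i<j}(U_{s+r_i}-U_{s+r_{i+1}}).$$

The term $U_s$ contributes at most $Cn\sqrt\tau$, by Cauchy–Schwarz. The $i$th difference is constant on each of $\tau/2^i$ intervals of length $2^i$, and its nuclear norm is at most $Qn\omega(2^i)$. The sum of the $\Xi_\ell$ over such an interval has expected operator norm at most $2\sqrt{2^id}$. By duality of these two norms, all the differences together contribute at most

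$$CQn\tau\sum_{i<j}2^{-i/2}\omega(2^i)\le CQn\tau\Big(\frac{\log(2n)}{\sqrt L}+\sqrt{\frac\tau{nL}}\Big).$$

For the last inequality, each scale with $2^i\le n$ contributes at most $2/\sqrt L$ to the sum, and the other scales form a geometric series.

Put $\delta=\sqrt{n/L}\,\log(2n)+(n/L)^{1/4}$. Since $\tau\le\sqrt{nL}$ and $\tau/\sqrt n\le\sqrt L\,\omega(\tau)$, we obtain

$$\mathbb E\sup_{\mathcal C}Z_\Gamma\le C(1+Q\delta)\,n\sqrt L\,\omega(\tau).$$

**Closing the induction.** The operator norm unit ball has a $1/2$-net of size at most $5^{nd}$. The nuclear norm of a matrix is at most twice its largest inner product with this net. By (T4), a deviation of $C'n\sqrt\tau$ in $\sup Z_\Gamma$ has probability at most $\exp(-cC'^2nd)$. For a large constant $C'$, a union bound over the net and over all $s,j$ gives, with the required probability,

$$\sup_{\mathcal C}L^{-1/2}\Big\|\sum_\ell F_{\ell+1}(U_\ell+\mathbf 1a_\ell^\top)\Big\|_*\le C_1(1+Q\delta)\,n\,\omega(\tau).$$

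The constant $C_1$ does not depend on $Q$. Take $Q=2C_1$, and take $c_2$ small enough that $Q\delta\le1$.

An actual trajectory belongs to $\mathcal C$ by the induction hypothesis, which imposes nothing when $j=0$. Since $P$ contracts the nuclear norm, Equation 15 proves Equation 16 at scale $2^j$. For general $t$, sum over its binary expansion. □

*Proof of part (b).* Take $\rho\ge\rho_1$ and $n=\min\{N,\lfloor c_2L/\log^2L\rfloor\}$. Work on the events of Lemmas C.1 and C.3. Fix any admissible $b$ and any pairing $\pi$. Choose $\lfloor N/n\rfloor$ disjoint groups of $n$ source prompts. Together they contain at least $N/2$ prompts.

For each group $I$, Equation 9 gives

$$\|P(A_I-A'_{\pi(I)})\|_*\ge\frac n{\sqrt2\kappa}.$$

Lemma C.3 applies both to this steered group and to its unsteered partners. If $t\le c_3\sqrt{nL}$, then $\omega(t)\le\sqrt{c_3}+c_3$. For a small constant $c_3$, their two displacements therefore sum to at most half the initial gap. Hence

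$$\|\widetilde X_I^{(t)}-R_{\pi(I)}^{(t)}\|_F^2\ge\frac1n\big\|P(\widetilde X_I^{(t)}-R_{\pi(I)}^{(t)})\big\|_*^2\ge\frac n{8\kappa^2}.$$

Summing over the groups and over these layers yields

$$\mathcal W(b)\ge c\sqrt{n/L}\ge c'\min\{\sqrt{N/L},\,1/\log L\}.\qquad\square$$

## D RELATED WORK AND ADDITIONAL DISCUSSION

**Distributional steering.** The path law objective, the Kolmogorov loss, and the distinction between cached and actual trajectories are due to Anonymous (2027). They give an example in which the two trajectories differ and a conditional upper bound on the difference. Corollary 4.3 shows that the difference can persist with vectors of norm $O(1/L)$. LinEAS fits through the backbone (Rodríguez et al., 2025), so its objective can register the downstream effects studied here, although it compares layer marginals. Adila et al. (2026) compare the expressivity of steering with that of weight updates. Mishra et al. (2026) show that steered activations generically do not coincide with those of any prompt. Our conclusions concern approximation and are compatible with that result.

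**Frozen random networks.** Williams et al. (2024) approximate functions and recurrent trajectories by tuning biases in sufficiently wide random networks. Giannou et al. (2023) reconstruct smaller networks by tuning normalization layers. Theorem 4.1 keeps the width fixed, uses one scalar of size $O(1/L)$ per layer, and controls the law of the full hidden trajectory.

**Control of residual networks.** Cuchiero et al. (2020) and Agrachev & Sarychev (2022) obtain interpolation and approximation by controlling the amplitudes of fixed vector fields. Ruiz-Balet & Zuazua (2023) control the weights, and Marcotte & Bruna (2026) interpolate using fixed families of residual updates. In our setting the blocks, their order, and their amplitudes are all fixed.

**Sources of the methods.** Producing drift from rapid oscillation is a classical idea in control (Sussmann & Liu, 1991). Here the random weights supply one of the oscillations. Choosing signs to keep a random sum small is the theme of online vector balancing (Bansal & Spencer, 2020). Approximation of path laws by deterministic flows appears in the incompressible setting in Shnirelman (1994), and compression of cells before moving them is used by Ruiz-Balet & Zuazua (2023). To our knowledge, neither the critical scale $1/L$ for attaining path laws nor the optimal rate $\sqrt{N/L}$ was previously established.
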